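# A Comparison Principle for Momentum Methods under Minibatch Noise and Jacobian Uncertainty

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Heavy-ball momentum (HB) (Polyak, 1964) and Nesterov's accelerated gradient (NAG) (Nesterov, 1983) are the two standard ways to add momentum to gradient descent (GD). On a full-batch quadratic with condition number $\kappa$, their best convergence rates are

$$\rho_{\rm HB}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \rho_{\rm NAG}=1-\frac{2}{\sqrt{3\kappa+1}}\tag{1}$$

(Lessard et al., 2016). HB is therefore faster, by a factor that approaches $\sqrt3$.

Bao, Simpson-Porco & Grosse propose a richer model of training, with multiplicative minibatch noise and an uncertain network Jacobian. They certify convergence rates with a semidefinite program (SDP), and in their simulations NAG withstands both disturbances better than HB. The simulations use one power-law spectrum with randomly drawn data directions, and solve a separate SDP for each optimizer. Minibatching couples the eigendirections of the Hessian, so the spectrum does not determine the outcome, and another dataset might strongly favor HB.

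In this work, we ask how the two SDPs are related. *Can a certificate for HB be converted into a certificate for NAG, with new hyperparameters chosen without looking at the data?*

We show that it can, and we find the exact cost. For every dataset, batch size and level of Jacobian uncertainty, the best certified rates satisfy

$$1-\rho_{\rm NAG}\ \ge\ \frac{1-\rho_{\rm HB}}{\sqrt{1+\rho_{\rm HB}+\rho_{\rm HB}^2}}\ \ge\ \frac{1-\rho_{\rm HB}}{\sqrt3}.\tag{2}$$

The rates in eq. (1) satisfy the first inequality with equality. Among all problems with a given HB rate, the noiseless quadratic is thus the worst case for NAG.

Three further results complete the comparison: 1) we characterize all linear time-invariant (LTI) optimizers that inherit the certificates of HB, by an inclusion between two subsets of the complex plane; 2) in the quadratic model, the converted NAG has a steady-state risk no larger than that of HB; 3) no constant-factor conversion exists in the opposite direction.

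Our results concern asymptotic rates, with batches drawn independently at each step. Without Jacobian uncertainty, the certified rates are the true mean-square rates. With uncertainty, they are the rates that the SDP can prove.

## 2 Background

Section 2.1 recalls the model of Bao et al., and Section 2.2 writes their SDP as a dissipation inequality. Appendix A lists our notation.

### 2.1 Problem setup

Let the Jacobian $J\in\mathbb R^{N\times d}$ have full column rank and rows $a_j^\top$. The Hessian $H=J^\top J$ has extreme eigenvalues $\mu$ and $L$, and $\kappa=L/\mu$. The projected Jacobian $\mathtt J$ is a square matrix with $\mathtt J^\top\mathtt J=H$. With the minimizer at the origin, the gradient at $\theta$ is

$$g=\hat H\theta+\mathtt J^\top p_1+p_2+Hp_3,\qquad \hat H=\frac N{\mathcal B}\sum_{j=1}^N\chi_j\,a_ja_j^\top .\tag{3}$$

Here $\mathcal B$ is the batch size, and the $\chi_j$ are independent $\mathrm{Ber}(\mathcal B/N)$ variables, redrawn at every step. The signals $p=(p_1,p_2,p_3)$ represent the Jacobian perturbation. They obey

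$$\|p_1\|\le\delta_1\|\mathtt J\theta\|,\qquad \|p_2\|\le\delta_2\|H\theta\|,\qquad \|p_3\|\le\delta_2\|\theta\|.$$

We call $(J,\mathcal B,\delta_1,\delta_2)$ a *problem*, and we call it *quadratic* if $\delta_1=\delta_2=0$.

Label noise adds to $g$ an independent, zero-mean, i.i.d. vector $\omega$ with finite covariance. It affects the steady-state risk but does not enter the SDP.

### 2.2 State-space representation and certificates

**Optimizers.** An LTI optimizer is a system

$$\xi_{k+1}=A\xi_k+Bg_k,\qquad\theta_k=C\xi_k,$$

where $(A,B,C)$ is a real single-input, single-output system applied to every coordinate. We suppress Kronecker products with $I_d$. We take the realization to be controllable and observable, with nonzero transfer function $G(z)=C(zI-A)^{-1}B$. For learning rate $\eta>0$ and momentum $\beta\in[0,1)$,

$$G_{\rm HB}(z)=-\frac{\eta z}{(z-1)(z-\beta)},\qquad G_{\rm NAG}(z)=-\frac{\eta\,((1+\beta)z-\beta)}{(z-1)(z-\beta)}.$$

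Both reduce to GD at $\beta=0$. As in Bao et al., $\theta_k$ is the point at which the gradient is evaluated.

**Certificates.** For multipliers $\tau_1,\tau_2,\tau_3\ge0$, put

$$s(\theta,p)=\tau_1\big(\delta_1^2\|\mathtt J\theta\|^2-\|p_1\|^2\big)+\tau_2\big(\delta_2^2\|H\theta\|^2-\|p_2\|^2\big)+\tau_3\big(\delta_2^2\|\theta\|^2-\|p_3\|^2\big).$$

An optimizer is *certified at rate* $\rho\in(0,1]$ if there are multipliers and a positive definite quadratic form $V$ such that

$$\mathbb E\,V(A\xi+Bg)+s(\theta,p)\le\rho^2V(\xi)\qquad\text{for all }\xi,p,\tag{4}$$

where $\theta=C\xi$ and $g$ is given by eq. (3). This is the matrix inequality (32) in Theorem 3 of Bao et al., written as an inequality between quadratic forms. It remains valid when $\rho$ increases.

For a given problem, let $\rho_{\rm HB}$, $\rho_{\rm NAG}$ and $\rho_{\rm GD}$ be the infima of the certified rates over all hyperparameters. We set the value to $1$ if there is no certificate.

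**Exactness for quadratic problems.** Let $\hat A=A+B\hat HC$, and consider the second-moment operator $P\mapsto\mathbb E[\hat A^\top P\hat A]$. Setting $p=0$ in eq. (4) shows that its spectral radius is at most $\rho^2$. Conversely, if the radius is below $\rho^2$, the Neumann series gives $P\succ0$ with $\mathbb E[\hat A^\top P\hat A]\prec\rho^2P$. Since $\delta_1=\delta_2=0$, large multipliers then absorb the terms in $p$. The infimal certified rate is therefore the true mean-square rate.

## 3 Framework for transferring certificates between optimizers

We attach a planar region to each optimizer in Section 3.1, and show in Section 3.2 that inclusion of regions transfers certificates. Sections 3.3 and 3.4 apply this to HB and NAG.

### 3.1 Stability regions

Although all Hessians in the model are symmetric, it is useful to run an optimizer on a complex curvature $\lambda$. Define

$$\Omega(\rho)=\{\lambda\in\mathbb C:\ A+\lambda BC\text{ has spectral radius at most }\rho\},\qquad \Psi=1/G.$$

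Since the realization is minimal, $z$ is an eigenvalue of $A+\lambda BC$ exactly when $\Psi(z)=\lambda$. On the Riemann sphere, the complement of the closed set $\Omega(\rho)$ is therefore the image of $\{\rho<|z|\le\infty\}$ under $\Psi$. For the two momentum methods,

$$\textbf{(HB)}\quad \eta\Psi(z)=1+\beta-z-\frac\beta z,\qquad\qquad\textbf{(NAG)}\quad 1-\eta\Psi(z)=\frac{z^2}{(1+\beta)z-\beta}.\tag{5}$$

A certificate at rate $\rho$ places the eigenvalues of $H$ in $\Omega(\rho)$, by Jensen's inequality with $p=0$.

For HB, the region is empty when $\rho<\sqrt\beta$. When $\rho>\sqrt\beta$, the map $\Psi$ is injective on $\{\rho<|z|\le\infty\}$, and $\Omega(\rho)$ is the filled ellipse with center $(1+\beta)/\eta$ and semi-axes $(\rho\pm\beta/\rho)/\eta$.

### 3.2 Transferring a Lyapunov function

Let primes denote a second optimizer. Suppose that $\Psi$ is injective on $\{\rho<|z|\le\infty\}$ and that $\Omega(\rho)\subseteq\Omega'(r)$. Then the equation

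$$\Psi\big(\rho/\varphi(w)\big)=\Psi'(r/w)\tag{6}$$

defines a holomorphic map $\varphi$ from the unit disc to itself. It has real Taylor coefficients and satisfies $\varphi(0)=0$.

Equation (6) says that, after rescaling by the rates, the second optimizer is the first one with its one-step delay replaced by the filter $\varphi$. This filter is strictly causal and has gain at most one. It can store or lose energy, but it cannot create any. The next lemma makes this precise.

**Lemma 1 (Transfer of Lyapunov functions).** *Suppose that $\Psi$ is injective on $\{\rho<|z|\le\infty\}$ and $\Omega(\rho)\subseteq\Omega'(r)$. For every positive semidefinite quadratic form $V$, there is a quadratic form $V'$ with*

$$V'(\xi')\ge\inf\{V(\xi):C\xi=C'\xi'\}\tag{7}$$

*and the following property. If a point $\theta$, a square-integrable random vector $g$ and a real number $\sigma$ satisfy*

$$\rho^{-2}\,\mathbb EV(A\xi+Bg)-V(\xi)\le\sigma\quad\text{whenever }C\xi=\theta,\tag{8}$$

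*then*

$$r^{-2}\,\mathbb EV'(A'\xi'+B'g)-V'(\xi')\le\sigma\quad\text{whenever }C'\xi'=\theta.\tag{9}$$

When the first optimizer is HB, the inclusion of regions is also necessary for certificates to transfer.

**Theorem 1 (Comparison principle).** *Fix HB with hyperparameters $(\eta,\beta)$ and a rate $\sqrt\beta<\rho\le1$. For any second LTI optimizer and any $r\in(0,1]$, the following are equivalent.*

*(a) On every problem where HB is certified at rate $\rho$, the second optimizer is certified at rate $r$.*

*(b) The same holds on the one-parameter, full-batch problems with $N=d=\mathcal B=1$ and $\delta_2=0$.*

*(c) $\Omega(\rho)\subseteq\Omega'(r)$.*

*Moreover, (c) implies (a) when HB is replaced by any optimizer whose map $\Psi$ is injective on $\{\rho<|z|\le\infty\}$.*

All proofs are given in Appendix B.

### 3.3 Fitting an ellipse inside the NAG region

Up to a real affine change of variable, the HB region is

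$$E_e=\{x+iy:\ x^2+y^2/e^2\le1\},\qquad 0<e\le1.$$

The NAG regions that we need also form a one-parameter family. For $0\le b\le\frac12$, define

$$Y_b(\zeta)=\frac{(1-b^2)\zeta^2}{\zeta-b}-b,\qquad m(b)=1-3b+4b^2,\qquad \bar e(b)=(1-2b)\sqrt{\frac{1+b}{m(b)}}.$$

The normalization gives $Y_b(\pm1)=\pm1$. For $b<\frac12$, we have

$$1-\bar e(b)^2=\frac{4b^2(1-b)}{m(b)},\qquad \frac1{\bar e(b)^2}-1=\frac{4b^2(1-b)}{(1+b)(1-2b)^2}.\tag{10}$$

The second expression is increasing in $b$, so $\bar e$ decreases from $1$ to $0$.

**Lemma 2 (Shape of the NAG region).** *Let $0\le b<\frac12$. The image of $\{|\zeta|\ge1\}$ under $Y_b$ avoids the interior of $E_{\bar e(b)}$, and*

$$E_{\bar e(b)}\ \subseteq\ \mathbb C\setminus Y_b(\{|\zeta|>1\})\ \subseteq\ E_1.$$

### 3.4 Converting heavy-ball into NAG

Fix HB hyperparameters $(\eta,\beta)$ and a rate $\sqrt\beta<\rho<1$. Put

$$\ell=\rho+\frac\beta\rho,\qquad e=\frac{\rho^2-\beta}{\rho^2+\beta},\qquad X=\frac{1+\beta-\eta\lambda}{\ell}.$$

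In the coordinate $X$, the HB region is $E_e$, and the point $\lambda=0$ is at

$$X_0=\frac{1+\beta}\ell=\frac{1+\rho^2}{2\rho}+e\,\frac{1-\rho^2}{2\rho}>1.\tag{11}$$

We choose the NAG region that has the same real endpoints and just contains this ellipse.

> **Conversion rule**
>
> Find $b\in[0,\frac12)$ and $r\in(0,1)$ from
> $$\bar e(b)=e,\qquad r(1-br)=\frac{1-b^2}{X_0+b}.\tag{12}$$
> Run NAG with
> $$\eta'=\frac{\eta}{1+\beta+b\ell},\qquad \beta'=\frac{br}{1-br}.\tag{13}$$

The solution $r$ exists and is unique, because $r(1-br)$ increases from $0$ to $1-b$ on $[0,1]$. Equation (13) gives $X+b=(X_0+b)(1-\eta'\lambda)$. Substituting into eq. (5), we find

$$\lambda=\Psi'(r\zeta)\iff X=Y_b(\zeta).\tag{14}$$

Lemma 2 now gives $\Omega(\rho)\subseteq\Omega'(r)$, which leads to our main result.

**Theorem 2 (Sharp comparison of HB and NAG).** *Let*

$$F(\rho)=1-\frac{1-\rho}{\sqrt{1+\rho+\rho^2}}.$$

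*Suppose that HB with hyperparameters $(\eta,\beta)$ is certified on a problem at rate $\rho\in(\sqrt\beta,1)$.*

*(i) NAG with the hyperparameters in eq. (13) is certified on that problem at rate $r$, and $r\le F(\rho)$.*

*(ii) If the problem is quadratic, the steady-state second moments $\Sigma=\lim_k\mathbb E[\theta_k\theta_k^\top]$ under label noise satisfy $\Sigma_{\rm NAG}\preceq\Sigma_{\rm HB}$. In particular, the steady-state risk $\frac12\operatorname{Tr}(H\Sigma)$ does not increase.*

*Consequently, $\rho_{\rm NAG}\le F(\rho_{\rm HB})$ on every problem. Equality holds on every full-batch quadratic problem.*

For example, a certificate for HB with $\beta=0.9$ at rate $0.99$ becomes a certificate for NAG with $\eta'\approx0.354\,\eta$ and $\beta'\approx0.941$ at rate $r\approx0.994$.

**Other gradient models.** Lemma 1 makes no assumption on how $g$ is generated. The same rule therefore converts any quadratic Lyapunov function for HB when the loss is not quadratic, when the batch Hessians follow another i.i.d. law, or when the Jacobian is binned. It also applies when the Jacobian perturbation keeps its higher-order terms and acts on the minibatch noise, two effects that Bao et al. omit for tractability.

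## 4 Consequences

### 4.1 Transferring robustness from heavy-ball

> Insight 1: an optimizer that matches HB's tolerance of Jacobian uncertainty also matches its tolerance of minibatch noise.

Bao et al. report the two kinds of robustness as separate findings. The implication from (b) to (a) in Theorem 1 connects them. A comparison on deterministic models with one parameter extends to all datasets and batch sizes.

> Insight 2: at equal momentum, NAG's stable learning rates reach at least a fraction $1/(1+2\beta)$ of HB's.

**Corollary 1 (Equal momentum).** *If HB with $(\eta,\beta)$ is certified at some rate below $1$, then so is NAG with $(\eta',\beta)$, on the same problem, for every $0<\eta'\le\eta/(1+2\beta)$. For each $\beta$, the factor $1+2\beta$ is the smallest possible.*

The loss of speed in Theorem 2 is not peculiar to NAG. Every other optimizer that contains an integrator must also give up some speed.

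**Corollary 2 (No lossless replacement).** *In Theorem 1, suppose that (a) holds with $r\le\rho<1$ and that $G'$ has a pole at $z=1$. Then $r=\rho$ and $G'=G_{\rm HB}$.*

### 4.2 The opposite direction

> Insight 3: HB can lead NAG by at most a constant factor, while NAG can lead HB quadratically.

**Theorem 3 (Size of the reverse gap).**

*(i) On every problem, $\rho_{\rm GD}\le2\rho_{\rm HB}/(1+\rho_{\rm HB}^2)$.*

*(ii) On every quadratic problem, $1-\rho_{\rm HB}\ge1-\rho_{\rm GD}\ge(1-\rho_{\rm NAG})^2/4$.*

*(iii) Let $J=\operatorname{diag}(1,\kappa^{-1/2})$. Take either $\mathcal B=1$ and $\delta_1=\delta_2=0$, or $\mathcal B=2$, $\delta_2=0$ and a sufficiently small fixed $\delta_1>0$. In both cases, for large $\kappa$,*

$$1-\rho_{\rm NAG}\ge\frac1{4\sqrt\kappa},\qquad 1-\rho_{\rm HB}=O(1/\kappa).$$

For minibatch least squares, we thus have

$$\frac{1-\rho_{\rm HB}}{\sqrt3}\ \le\ 1-\rho_{\rm NAG}\ \le\ 2\sqrt{1-\rho_{\rm HB}}.$$

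The constant on the left and the exponent on the right are both optimal. We have not extended the right-hand bound to problems with Jacobian uncertainty.

## 5 Related work on the comparison of HB and NAG

**Minibatch noise.** Kidambi et al. (2018) exhibit least-squares problems on which HB does not improve on SGD. Assran & Rabbat (2020) show that NAG with its usual tuning can diverge on finite sums. Gupta et al. (2023) prove that NAG accelerates when multiplicative noise is below a threshold. The minibatch example in Theorem 3(iii) combines phenomena known from these works, and we include it to show that our bounds are tight.

Lee et al. (2022), Bollapragada et al. (2025), Garg & Dereziński (2026) and Morwani et al. (2026) study how the benefit of momentum depends on the batch size. Closer to our question, Wang et al. (2026) derive scaling laws for the critical learning rates of both methods, and find a stronger dependence on batch size for NAG. Wu (2026) determines the high-momentum stability regimes of NAG in a scalar model. These works analyze particular data models or bound each method separately. Theorem 2 compares the two exact rates on each dataset without computing either of them.

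**Control interpretations.** Lessard et al. (2016) introduce the SDP approach and study relative gradient errors numerically. Hu & Lessard (2017) interpret the two methods as controllers, and Bao et al. relate NAG's robustness to its phase margin. The curve $\Psi(\{|z|=\rho\})$ is an inverse Nyquist plot, so Theorem 1 can be read as an exact form of that intuition which also covers stochastic gradients.

## 6 Other related work

Complex stability regions and their conformal maps are classical tools for iterative methods (Niethammer & Varga, 1983). Azizian et al. (2020) use them for games, and Vasin & Gasnikov (2026) use potential theory for lower bounds under relative gradient error. Hong & Yavneh (2022) compare Nesterov's scheme with Chebyshev acceleration on deterministic linear systems with complex eigenvalues. Yarotsky (2025) identifies stochastic optimizers with contours, and expresses their noise gain as a contour integral under a spectral approximation of the minibatch noise. We use the same map $\Psi$, but need no approximation of the noise.

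The ideas behind Lemma 1 also have classical sources. Equation (6) is subordination in the sense of Littlewood (1925), whose theorem gives the corresponding comparison of $H_2$ norms. Replacing delays by filters is a standard device in signal processing (Mullis & Roberts, 1976), and our construction of $V'$ follows the required supply of Willems (1972). Dahlquist (1978) relates stability regions of multistep methods to quadratic Lyapunov functions. Corollary 2 parallels the theorem of Jeltsch & Nevanlinna (1981) that scaled stability regions of explicit methods cannot be strictly nested. To our knowledge, the equivalence in Theorem 1, the conversion rule and the sharp inequality (2) are new.

## References

M. Assran and M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. *ICML*, 2020.

W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

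X. Bao, J. W. Simpson-Porco, and R. Grosse. A robust control framework for stochastic neural network training. Manuscript.

R. Bollapragada, T. Chen, and R. Ward. On the fast convergence of minibatch heavy ball momentum. *IMA Journal of Numerical Analysis*, 45(3), 2025.

G. Dahlquist. G-stability is equivalent to A-stability. *BIT*, 18, 1978.

A. Défossez and F. Bach. Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. *AISTATS*, 2015.

S. Garg and M. Dereziński. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.

K. Gupta, J. W. Siegel, and S. Wojtowytsch. Nesterov acceleration despite very noisy gradients. arXiv:2302.05515, 2023.

T. Hong and I. Yavneh. On adapting Nesterov's scheme to accelerate iterative methods for linear problems. *Numerical Linear Algebra with Applications*, 29, 2022.

B. Hu and L. Lessard. Control interpretations for first-order optimization methods. *American Control Conference*, 2017.

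R. Jeltsch and O. Nevanlinna. Stability of explicit time discretizations for solving initial value problems. *Numerische Mathematik*, 37, 1981.

R. Kidambi, P. Netrapalli, P. Jain, and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. *ITA Workshop*, 2018.

K. Lee, A. Cheng, E. Paquette, and C. Paquette. Trajectory of mini-batch momentum: batch size saturation and convergence in high dimensions. *NeurIPS*, 2022.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1), 2016.

J. E. Littlewood. On inequalities in the theory of functions. *Proceedings of the London Mathematical Society*, 23, 1925.

D. Morwani, A. Meterez, P. Nair, and S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.

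C. T. Mullis and R. A. Roberts. Roundoff noise in digital filters: frequency transformations and invariants. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 24, 1976.

Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Doklady Akademii Nauk SSSR*, 269, 1983.

W. Niethammer and R. S. Varga. The analysis of $k$-step iterative methods for linear systems from summability theory. *Numerische Mathematik*, 41, 1983.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5), 1964.

A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

J.-N. Wang, Z. Huang, K. Li, Z. Wang, and L. Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.

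J. C. Willems. Dissipative dynamical systems, part I: general theory. *Archive for Rational Mechanics and Analysis*, 45, 1972.

J. C. Willems and G. L. Blankenship. Frequency domain stability criteria for stochastic systems. *IEEE Transactions on Automatic Control*, 16, 1971.

W. B. Wu. Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303, 2026.

D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.

K. Zhou, J. C. Doyle, and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

## A Table of notations

| Symbol | Description |
|---|---|
| $H,\hat H$ | Full-batch and minibatch Hessians |
| $\mathcal B;\ \delta_1,\delta_2$ | Batch size; levels of Jacobian uncertainty |
| $A,B,C$ | State-space matrices of an optimizer |
| $G,\Psi$ | Transfer function and its reciprocal |
| $\Omega(\rho)$ | Complex curvatures on which the rate is at most $\rho$ |
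| $V,s$ | Lyapunov function and multiplier term |
| $E_e$ | Normalized HB region, with axis ratio $e$ |
| $Y_b,\bar e(b)$ | Normalized NAG map and axis ratio of its inscribed ellipse |
| $F$ | Sharp bound on the NAG rate in terms of the HB rate |
| $(\cdot)'$ | Quantity belonging to the second optimizer (never a derivative) |

## B Deferred proofs

*Proof of Lemma 1.* Let $\varphi(w)=\sum_{n\ge1}\varphi_nw^n$ be the map in eq. (6). Call a sequence $(g_t)_{t<0}$ in $\mathbb R^d$ with finitely many nonzero terms a *history*. Feed a history into the following two systems, both initially at rest:

$$\xi'_{t+1}=\frac{A'\xi'_t+B'g_t}{r};\qquad\qquad v_t=\frac{A\xi_t+Bg_t}{\rho},\quad \xi_t=\sum_{n\ge1}\varphi_nv_{t-n}.$$

As power series in the delay $w$, the transfer functions from $g$ to $C'\xi'$ and to $C\xi$ are $G'(r/w)$ and $G(\rho/\varphi(w))$. They agree by eq. (6), so

$$C\xi_0=C'\xi_0'.\tag{15}$$

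Since $|\varphi|\le1$ on the disc, convolution with $(\varphi_n)$ is a contraction on $\ell^2$ by Parseval's identity. Write $V(\xi)=\xi^\top P\xi$, and apply this contraction to the sequence $(P^{1/2}v_t)_{t<0}$ extended by zeros. Because $\varphi(0)=0$, the output equals $P^{1/2}\xi_t$ at every time $t\le0$. Hence $\sum_{t\le0}V(\xi_t)\le\sum_{t<0}V(v_t)$. The *cost* of the history therefore satisfies

$$\mathcal V:=\sum_{t<0}\big(V(v_t)-V(\xi_t)\big)\ \ge\ V(\xi_0)\ \ge\ 0.\tag{16}$$

Thus $\mathcal V$ is a positive semidefinite quadratic form on the vector space of histories. The linear map from a history to $\xi'_0$ is onto, by controllability. Define

$$V'(\xi')=\inf\{\mathcal V:\ \xi_0'=\xi'\}.$$

A quotient of a Hilbert seminorm is a Hilbert seminorm, so $V'$ is a quadratic form. Equations (15) and (16) give eq. (7).

Now fix $\xi'$ with $C'\xi'=\theta$, and any history ending at $\xi'$. Shift this history back by one step and append $g$. The new history ends at $(A'\xi'+B'g)/r$, and its cost has one additional term. For every value of $g$, we obtain

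$$r^{-2}V'(A'\xi'+B'g)\le\mathcal V+\rho^{-2}V(A\xi_0+Bg)-V(\xi_0).$$

The state $\xi_0$ is deterministic, and $C\xi_0=\theta$ by eq. (15). By eq. (8), the expectation of the right-hand side is at most $\mathcal V+\sigma$. Taking the infimum over histories proves eq. (9). □

*Proof of Theorem 1.* **(c) implies (a).** This step uses only the injectivity of $\Psi$. For fixed $(\theta,p)$, eq. (4) is eq. (8) with $\sigma=-s(\theta,p)/\rho^2$. Lemma 1 gives

$$\mathbb EV'(A'\xi'+B'g)+\frac{r^2}{\rho^2}s(\theta,p)\le r^2V'(\xi').$$

This is eq. (4) for the second optimizer, with rescaled multipliers.

It remains to show that $V'$ is positive definite. If $V'(\xi')=0$, then eq. (7) and the positive definiteness of $V$ give $\theta=C'\xi'=0$. With $p=0$ we then have $g=0$ and $s=0$, so $V'(A'\xi')=0$. By induction, $C'(A')^k\xi'=0$ for all $k$. Observability gives $\xi'=0$.

**(a) implies (b).** This is immediate.

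**(b) implies (c).** Let $\lambda$ be an interior point of the ellipse $\Omega(\rho)$. We first find a closed disc with real center that contains $\lambda$ and lies in the interior of the ellipse.

If $x_1+iy_1\in\partial E_e$, the squared distance from $(1-e^2)x_1$ to a point $x+iy\in\partial E_e$ equals $(1-e^2)(x-x_1)^2$ plus a constant. It is minimized at $x=x_1$. So the disc centered at $(1-e^2)x_1$ whose boundary passes through $x_1+iy_1$ lies in $E_e$. Applying this to a smaller concentric copy of $\Omega(\rho)$ gives the required disc. Its center $h$ is positive, and we write its radius as $\delta_1h$.

Consider the one-parameter problem with $J=\sqrt h$ and this $\delta_1$. Put $A_h=A+hBC$. The transfer function from $p_1$ to $\sqrt h\,\theta$ is

$$T_h(z)=hC(zI-A_h)^{-1}B=\frac h{\Psi(z)-h}.\tag{17}$$

For HB, the matrix $A_h$ has spectral radius below $\rho$, and $\delta_1|T_h|<1$ on $|z|=\rho$. Under these two conditions, the bounded real lemma (Zhou et al., 1996), rescaled by $\rho$, provides a positive definite $V$ for which

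$$V(A_h\xi+\sqrt h\,Bp_1)-\rho^2V(\xi)+\delta_1^2h\theta^2-p_1^2$$

is negative definite in $(\xi,p_1)$. Since $\delta_2=0$, taking $\tau_2,\tau_3$ large gives eq. (4).

By (b), the second optimizer is certified at rate $r$ on this problem. Its real symmetric matrix inequality also holds for complex vectors. Let $\xi'$ be an eigenvector of $A'+\lambda B'C'$ with eigenvalue $z$, and choose

$$p_1=\frac{\lambda-h}{\sqrt h}\,C'\xi',\qquad p_2=p_3=0.$$

Then $s\ge0$ and the next state is $z\xi'$. The certificate gives $|z|\le r$, so $\lambda\in\Omega'(r)$. Taking closures proves (c). □

*Proof of Lemma 2.* Let $\zeta=\cos t+i\sin t$ and $Y_b(\zeta)=x+iy$. Put $u=1-2b\cos t\ge1-2b>0$, so that $|\zeta-b|^2=u+b^2$. We have

$$Y_b(\zeta)+b=\frac{(1-b^2)(\zeta-b\zeta^2)}{u+b^2},\qquad \frac{(\zeta-b)Y_b(\zeta)}{\zeta}=\cos t-b+i(1-2b^2)\sin t.$$

These identities give

$$y=\frac{(1-b^2)\,u\sin t}{u+b^2},\qquad 1-x^2-y^2=\frac{4b^2(1-b^2)\sin^2t}{u+b^2}.$$

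The function $(u+b^2)/u^2$ is decreasing, so it is largest at $u=1-2b$. By eq. (10),

$$0\le1-x^2-y^2=\frac{4b^2}{1-b^2}\cdot\frac{u+b^2}{u^2}\,y^2\le\Big(\frac1{\bar e(b)^2}-1\Big)y^2.$$

The curve $Y_b(\{|\zeta|=1\})$ therefore avoids both the interior of $E_{\bar e(b)}$ and the complement of $E_1$.

This curve contains the boundary of the open set $U=Y_b(\{|\zeta|>1\})$. Each of the two connected sets that it avoids is thus contained in $U$ or disjoint from $U$. The interior of the ellipse contains $-b\notin U$, and the complement of $E_1$ meets $U$. Both inclusions follow. □

*Proof of Theorem 2.* **Step 1: the rate.** Equation (14), Lemma 2 and Theorem 1 show that NAG is certified at rate $r$.

Put $R=F(\rho)\in(0,1)$. The function

$$t\mapsto Y_b(1/t)=\frac{1-b^2}{t(1-bt)}-b$$

decreases on $(0,1]$ and equals $X_0$ at $t=r$. To prove $r\le R$, it suffices to show $Y_b(1/R)\le X_0$.

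The definition of $F$ gives $R(2-R)=3\rho/(1+\rho+\rho^2)$. Hence

$$\frac{1+\rho^2}{2\rho}=Y_{1/2}(1/R),\qquad \frac{1-\rho^2}{2\rho}=\sqrt{Y_{1/2}(1/R)^2-1}=\frac{(1-R)\sqrt{3(3-R)(1+R)}}{2R(2-R)}.$$

Direct subtraction gives

$$Y_b(1/R)-Y_{1/2}(1/R)=\frac{(1-R^2)(1-2b)}{2R(2-R)}\Big(1+\frac{2b}{1-bR}\Big).$$

By eq. (11) and $e=\bar e(b)$, the desired inequality is therefore equivalent to

$$\frac{1+R}{3(3-R)}\Big(1+\frac{2b}{1-bR}\Big)^2\le\frac{1+b}{m(b)}.$$

The left-hand side increases with $R$, so it is enough to check $R=1$. There the inequality reads $(1+b)m(b)\le3(1-b)^2$. This holds because

$$(1+b)m(b)=(1-b)^2+4b^3,\qquad 4b^3\le\tfrac12\le2(1-b)^2.$$

This proves (i).

**Step 2: the regions at rate $1$ are also nested.** If $b=0$, the two optimizers coincide. Assume $b>0$, and put $c=br<b$ and

$$\ell_1=\frac{X_0+b}{1+c}=\frac{b(1-b^2)}{c(1-c^2)}.$$

By eq. (14), the point $\Psi'(\zeta)$ has coordinate $X=Y_b(\zeta/r)=X_0-\ell_1(1-Y_c(\zeta))$. By Lemma 2, $\Omega'(1)$ contains an ellipse with right vertex $X_0$ and semi-axes $\ell_1$ and $\ell_1\bar e(c)$. The HB region $\Omega(1)$ has the same right vertex, and its semi-axes are $X_0$ and $\sqrt{X_0^2-(1-e^2)}$.

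An ellipse with this vertex and semi-axes $\alpha_1,\alpha_2$ is described by

$$y^2\le\frac{\alpha_2^2}{\alpha_1}\,t\Big(2-\frac t{\alpha_1}\Big),\qquad t=X_0-x.$$

It therefore suffices to prove

$$\ell_1\ge X_0,\qquad \ell_1\bar e(c)^2\ge X_0-\frac{1-e^2}{X_0}.\tag{18}$$

The first inequality follows from $\ell_1-X_0=b-c\ell_1$ and $c\ell_1\le b$.

For the second, put $q(t)=(1-t)/m(t)$ and $\nu=(b^2-c^2)/(1-c)$. Note that $0<\nu\le2(b-c)<1$. Equation (12) gives $X_0=b(1-\nu)/c$, and eq. (10) then gives

$$\frac{1-e^2}{X_0}=\frac{4bc\,q(b)}{1-\nu},$$

$$X_0-\ell_1\bar e(c)^2=\frac{b(1-b^2)}{(1-c)m(c)}-b=4bc\,q(c)\Big(1-\frac\nu{4c(1-c)}\Big).$$

Since $4c(1-c)\le1$, it is enough to show $q(b)/q(c)\ge(1-\nu)^2$. We have

$$1-\frac{q(b)}{q(c)}=\frac{2(b-c)}{1-c}\cdot\frac{1-2(1-b)(1-c)}{m(b)},$$

$$1-(1-\nu)^2=\nu(2-\nu)\ge\frac{2(b-c)}{1-c}\,(b+c)(1-b+c).$$

Now $m(b)=b+(1-2b)^2\ge b$, and $(b+c)(1-b+c)=b(1-b)+c+c^2\ge2c$. Therefore

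$$m(b)(b+c)(1-b+c)\ge2bc\ge1-2(1-b)(1-c),$$

where the last inequality is $(1-2b)(1-2c)\ge0$. This proves eq. (18), so $\Omega(1)\subseteq\Omega'(1)$.

**Step 3: the steady state.** On a quadratic problem, both optimizers are mean-square stable by (i), so their second moments converge. Fix $W\succeq0$. For HB, the Neumann series gives $P\succeq0$ with $P=\mathbb E[\hat A^\top P\hat A]+C^\top WC$. With $V(\xi)=\xi^\top P\xi$ and $g=\hat H\theta+\omega$,

$$\mathbb EV(A\xi+Bg)-V(\xi)=\gamma-\theta^\top W\theta,\qquad \gamma=\mathbb EV(B\omega).$$

Taking expectations along an HB trajectory and letting $k\to\infty$ gives $\gamma=\operatorname{Tr}(W\Sigma_{\rm HB})$.

By Step 2, Lemma 1 applies with both rates equal to $1$. Along a NAG trajectory, it gives

$$\mathbb EV'(\xi'_{k+1})-\mathbb EV'(\xi'_k)\le\gamma-\mathbb E[\theta_k^\top W\theta_k].$$

The left-hand side tends to zero, so $\operatorname{Tr}(W\Sigma_{\rm NAG})\le\operatorname{Tr}(W\Sigma_{\rm HB})$. Since $W\succeq0$ was arbitrary, (ii) follows.

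**Step 4: tuned rates and equality.** There is nothing to prove if $\rho_{\rm HB}=1$. For any $\rho\in(\rho_{\rm HB},1)$, some tuning of HB is certified at a smaller rate, and this tuning has $\sqrt\beta<\rho$. Part (i) and continuity give $\rho_{\rm NAG}\le F(\rho_{\rm HB})$.

On a full-batch quadratic, Polyak's tuning gives $\rho_{\rm HB}\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Since $F$ is increasing,

$$F(\rho_{\rm HB})\le1-\frac2{\sqrt{3\kappa+1}}.$$

Equality in the theorem follows once we know that NAG cannot beat the right-hand side. We check this known fact for completeness.

Suppose that NAG with $(\eta,\beta)$ is certified at rate $r<1$. Its characteristic polynomial at curvature $\lambda$ is

$$\pi_\lambda(z)=z^2-(1-\eta\lambda)\big((1+\beta)z-\beta\big).$$

The condition $\pi_L(-r)\ge0$ gives

$$\eta L\le1+\frac{r^2}{r+\beta+\beta r}.\tag{19}$$

Put $\beta_r=r/(2-r)$. If $\beta\ge\beta_r$, then $\pi_\mu(0)\le r^2$ gives $\eta\mu\ge(1-r)^2$, while eq. (19) gives $\eta L\le(4-(1-r)^2)/3$.

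If $\beta\le\beta_r$, then $\pi_\mu(r)\ge0$ gives

$$\eta\mu\ge\frac{(1-r)(r-\beta)}{r-\beta+\beta r}.$$

The bound in eq. (19) divided by this bound increases with $\beta$, because its logarithmic derivative is

$$\frac{r^2}{(r-\beta)(r-\beta+\beta r)}-\frac{r^2}{(r+\beta)(r+\beta+\beta r)}\ge0.$$

At $\beta=\beta_r$, the two bounds equal those of the first case. In both cases, then, $\kappa\le(4-(1-r)^2)/(3(1-r)^2)$. This is $r\ge1-2/\sqrt{3\kappa+1}$. □

*Proof of Corollary 1.* Let $b=\beta/(1+\beta)$ and $X=1-\eta\lambda/(1+\beta)$. The HB region at rate $1$ is $E_{1-2b}$. For $\eta'=\eta/(1+2\beta)$, eq. (5) shows that $\Psi'(\zeta)$ has coordinate $Y_b(\zeta)$.

Since $m(b)\le1+b$, we have $1-2b\le\bar e(b)$. By Lemma 2, NAG has spectral radius strictly below $1$ at every interior point of $\Omega(1)$. This interior is convex and has $\lambda=0$ on its boundary, so it is preserved by $\lambda\mapsto t\lambda$ for $0<t\le1$. The same conclusion thus holds for every smaller $\eta'$.

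We may assume that HB is certified at a rate $\rho\in(\sqrt\beta,1)$. Then $\Omega(\rho)$ is a compact subset of the interior of $\Omega(1)$. It therefore lies in $\Omega'(r)$ for some $r<1$, and Theorem 1 applies.

For sharpness, take a full-batch quadratic. HB converges exactly when $\eta L<2(1+\beta)$, and NAG converges exactly when $\eta'L<2(1+\beta)/(1+2\beta)$. □

*Proof of Corollary 2.* By Theorem 1, the map $\varphi$ in eq. (6) exists. Since $\Psi'(1)=0=\Psi(1)$, injectivity gives $\varphi(r)=\rho$. The Schwarz lemma gives $\rho\le r$. Hence $r=\rho$, and the equality case of the Schwarz lemma forces $\varphi(w)=w$. □

*Proof of Theorem 3.* **(i)** In the notation of Section 3.4, GD with learning rate $\eta/(1+\beta)$ has iteration factor $X/X_0$. On $E_e$, its modulus is at most $1/X_0\le2\rho/(1+\rho^2)$, by eq. (11). Apply Theorem 1 and let $\rho\downarrow\rho_{\rm HB}$.

**(ii)** The first inequality holds because GD is a special case of HB. For the second, suppose that NAG with $(\eta,\beta)$ is certified at rate $r<1$. Both roots of $\pi_\mu$ have modulus at most $r$, so

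$$\eta\mu=\pi_\mu(1)\ge(1-r)^2.$$

The NAG map is injective on $\{1<|z|\le\infty\}$, because $1/(1-\eta\Psi(1/w))=(1+\beta)w-\beta w^2$ is injective on the unit disc. Put $b=\beta/(1+\beta)$ and $\alpha=(1+b)\eta$. Then $1-\alpha\Psi=Y_b$, and Lemma 2 gives $\Omega(1)\subseteq\{|1-\alpha\lambda|\le1\}$. By the last statement of Theorem 1, GD with learning rate $\alpha$ is certified at rate $1$.

As in Défossez & Bach (2015), write the second-moment operator of GD as

$$\mathcal T_\alpha=I-\alpha\mathcal L+\alpha^2\mathcal M,\qquad \mathcal LP=HP+PH,\qquad\mathcal MP=\mathbb E[\hat HP\hat H].$$

These operators are self-adjoint on symmetric matrices with the trace inner product. In the operator order, $\mathcal T_\alpha\preceq I$ and $\mathcal L\succeq2\mu I$. Thus

$$\mathcal T_{\alpha/2}=I-\tfrac\alpha4\mathcal L+\tfrac14(\mathcal T_\alpha-I)\preceq\big(1-\tfrac{\alpha\mu}2\big)I.$$

The operator $\mathcal T_{\alpha/2}$ preserves the positive semidefinite cone, so its spectral radius is an eigenvalue by the Perron–Frobenius theorem. Hence $\rho_{\rm GD}^2\le1-(1-r)^2/2$. Letting $r\downarrow\rho_{\rm NAG}$ proves the claim.

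**(iii)** The two coordinates have curvatures $h=1$ and $h=1/\kappa$. We use $A_h$ and $T_h$ from eq. (17).

*A scalar criterion.* When $\mathcal B=1$, the sampled curvature in each coordinate is $0$ or $2h$ with equal probability. Equation (4) for that coordinate, with $p=0$, reads

$$A_h^\top PA_h+h^2(B^\top PB)\,C^\top C\preceq\rho^2P.\tag{20}$$

Following Willems & Blankenship (1971), define

$$S_h(\rho)=\sum_{t\ge0}\rho^{-2t-2}(hCA_h^tB)^2.$$

Iterating eq. (20) and evaluating the result on $B$ shows that $S_h(\rho)\le1$ is necessary. Conversely, suppose that $A_h$ has spectral radius below $\rho$. Then $S_h(\rho)$ is the mean of $|T_h|^2$ on $|z|=\rho$. If it is below $1$, then

$$P=\sum_{t\ge0}\rho^{-2t-2}(A_h^t)^\top(C^\top C+\tau I)A_h^t$$

satisfies eq. (20) strictly for small $\tau>0$.

*NAG.* Take

$$\varepsilon=\frac1{2\sqrt\kappa},\qquad\eta=\frac14,\qquad\beta=\frac{1-\varepsilon}{1+\varepsilon},\qquad r=1-\frac\varepsilon2.$$

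For the slow coordinate,

$$T_{1/\kappa}(z)=-\frac{\varepsilon^2((1+\beta)z-\beta)}{(z-1+\varepsilon)^2}.$$

Its double pole lies inside $|z|=r$. On that circle, the function is bounded by $12$, and it tends to zero at every fixed nonzero angle as $\kappa\to\infty$. By dominated convergence, $S_{1/\kappa}(r)\to0$.

For the fast coordinate, $T_1$ converges to $-(2z-1)/(4z^2-6z+3)$. The limit has poles of modulus $\sqrt3/2$, and its mean square on the unit circle is $11/13<1$.

For large $\kappa$, the scalar criterion therefore certifies rate $r$ in both coordinates when $\mathcal B=1$. Both transfer functions are also bounded on $|z|=r$ uniformly in large $\kappa$. So when $\mathcal B=2$ and $\delta_1$ is a small constant, the bounded real lemma certifies rate $r$ in both coordinates with $\tau_1=1$. In either case, adding the two Lyapunov functions and taking the remaining multipliers large gives eq. (4).

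*HB.* Suppose that HB with $(\eta,\beta)$ is certified at rate $\rho\in(\sqrt\beta,1)$. The ellipse $\Omega(\rho)$ contains $1/\kappa$, so

$$\frac\eta\kappa\ge(1-\rho)\Big(1-\frac\beta\rho\Big)\ge\frac{(1-\rho)(1-\beta)}2.\tag{21}$$

When $\mathcal B=1$, the scalar criterion gives

$$1\ge S_1(\rho)\ge S_1(1)=\frac{\eta(1+\beta)}{(1-\beta)(2+2\beta-\eta)}\ge\frac\eta{2(1-\beta)}.$$

Together with eq. (21), this gives $1-\rho\le4/\kappa$.

When $\mathcal B=2$, the eigenvector argument in the proof of Theorem 1 gives $1+i\delta_1\in\Omega(\rho)$. Hence $\eta\delta_1\le\rho-\beta/\rho\le1-\beta$, and eq. (21) gives $1-\rho\le2/(\delta_1\kappa)$. □
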